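# On Compressing Every Geometric Graph from Its Coordinates: An Algorithmic Warren Theorem with Shared Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed $d$, Warren's theorem shows that any hard geometric graph on $m$ points of the cube $[0,1]^d$ or the torus $\mathbb T^d$ has a description of $dm\log m+O(m)$ bits. It gives no efficient way to produce or read that description. We construct a code that does both, for every placement of the points. Given coordinates with $b$ bits, the encoder outputs $dm\log m+O(m\log(b+\log m))$ bits, from which the decoder recovers the graph exactly. Both run in time polynomial in $m$ and $b$. They share a polynomial-size table of random bits, which is drawn once and with high probability works for all inputs. The length is $O(m\log m)$ whenever $b$ is polynomial in $m$, and its leading constant is optimal when $2\log m\le b\le m^{o(1)}$. If only the decoder must be efficient, then $dm\log m+O(m+\log b)$ bits suffice. Both results follow from theorems on sign patterns of bounded-degree polynomials, which also cover order types, disk graphs and segment graphs.

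## I. Introduction

The links of a wireless, sensor or proximity network are decided by the positions of its nodes. The basic model is the hard geometric graph, which joins two of $m$ points when their distance is at most $r$. Whoever records such a network often knows the positions to high precision but needs to keep only the links. We ask how few bits suffice when storage and retrieval must take polynomial time.

Without a time limit, the answer is known. Warren's theorem [2] implies that $dm\log m+O(m)$ bits suffice in dimension $d$, and counts of this kind are essentially tight [3], [4]. Vippathalla, Coon and Badiu [1] showed that a random geometric graph (RGG) on $\mathbb T^d$ with fixed $0<r\le1/4$ already needs this many bits:
$$H(G_m)\sim dm\log m.$$
They left open the design of a scheme that approaches this length. Their upper bound holds for every placement of the points, and we seek a scheme with the same guarantee. This matters because real nodes cluster and line up. Many pairs may then lie almost exactly at distance $r$, so that rounding the positions changes many edges.

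To our knowledge, the efficiently decodable descriptions with a worst-case guarantee are much longer when $d\ge2$. The coordinates themselves take $dmb$ bits at precision $b$. Decompositions into complete bipartite graphs take $m^{4/3}$ bits in the plane, up to logarithms [5], and $O(m^{2d/(d+1)+\varepsilon})$ bits in dimension $d$ [6]. The gap is wider for the order type of $m$ planar points, that is, the orientations of all their triples. There are $2^{O(m\log m)}$ order types [7], and Goodman and Pollack asked for encodings nearer to this bound (see [8]). The encoding of [8], which also supports fast queries, has $O(m^2(\log\log m)^2/\log m)$ bits.

We reduce all these lengths to $O(m\log m)$ for inputs of polynomial precision, using a shared random table. For subpolynomial precision we also obtain Warren's leading constant.

The code has two parts. First, the encoder moves its $n$ coordinates into $\mathbb C^n$ until they solve $n$ equations that are cheap to write down. The real parts of the defining polynomials keep their signs during this motion. Second, it says which of the exponentially many solutions it holds. It follows that solution along a shared Brownian path to a system whose solutions have explicit $O(n)$-bit names. The decoder follows the same path backwards.

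The construction draws on several known ideas. The deformation is of the type used by Garcia and Zangwill [9]. Classical bounds for following a solution are polynomial in its condition number [10], which is exponential here. Paths of logarithmic cost exist [11], but they depend on the solution, so a decoder cannot use them. Our bound for Brownian paths is a form of the lemma on the logarithmic derivative, in the spirit of Carne's probabilistic Nevanlinna theory [12]. The first part of the code adapts the walk of Lovett and Meka [13], multiplicative weights for discrepancy [14], determinant-increasing exchanges [15] and dithered quantization [16].

## II. Preliminaries

Logarithms are to base 2. For a vector or matrix, $\|\cdot\|$ is the largest modulus of an entry, and $\|\cdot\|_2$ is the Euclidean norm. A complex number is *rational* if its real and imaginary parts are. A real number *has $b$ bits* if it lies in $2^{-b}\mathbb Z$, where $b\ge2$. The dimension $d$ and the degree bound $k\ge1$ are fixed, and constants may depend on them.

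### A. Sign patterns and codes

A *system* is a list $p_1,\dots,p_M$ of polynomials in $n\le M$ variables, of degree at most $k$, with integer coefficients of modulus at most $2^b$. An *input* is a point $x\in[-1,1]^n$ with $b$-bit coordinates. Its *sign pattern* is
$$(\operatorname{sign}p_1(x),\dots,\operatorname{sign}p_M(x))\in\{-,0,+\}^M.$$
By Warren's theorem, the logarithm of the number of sign patterns is at most $n\log(M/n)+O(n)$.

A *code* is a deterministic encoder and a deterministic decoder. Both know the system, $b$, and a *table* of $\operatorname{poly}(M,b)$ bits. The table is *good* if the decoder returns the correct sign pattern for every input. The *length* of the code is that of its longest codeword. Codes for graphs are defined in the same way.

### B. Brownian motion

Let $B_s$ be complex Brownian motion, with independent standard real and imaginary parts. We use three standard facts [17].

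* **(P1)** If a holomorphic function $g$ is continued along the path, then $dg=g'\,dB$. Its real and imaginary parts are continuous local martingales, each with quadratic variation $\int|g'|^2ds$. While $g\ne0$, $\log|g|$ is also a continuous local martingale.
* **(P2)** A continuous local martingale that starts at $0$ and never exceeds $D>0$ reaches $-100D$ with probability at most $1/100$.
* **(P3)** If a continuous local martingale $X$ starts at $0$ and has quadratic variation at most $\Sigma$, then $\mathbb P(\sup|X|\ge a)\le2\exp(-a^2/(2\Sigma))$.

## III. Compression of a Geometric Graph

### A. The cube $[0,1]^d$ and the torus $\mathbb T^d$

With $b$-bit coordinates, the range $r$ matters only through the integer $\lfloor4^br^2\rfloor$. The decoder is not told the range.

**Theorem 1.** *Consider geometric graphs on $m$ points of $[0,1]^d$ or $\mathbb T^d$, with $b$-bit coordinates and arbitrary range. There are two codes whose decoders run in time $\operatorname{poly}(m,b)$, and for which a uniformly random table is good with probability at least $1-2^{-mb}$.*

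1. *The first has length at most*
$$dm\log m+O\big(m\log(b+\log m)\big).$$
*Its encoder is given the coordinates and $\lfloor4^br^2\rfloor$, and runs in time $\operatorname{poly}(m,b)$.*
2. *The second has length at most $dm\log m+O(m+\log b)$. Its encoder is given only the graph and uses exhaustive search.*

*Proof.* See Section IV-A. ∎

Some geometric graphs require $b$ to be exponential in $m$ [18]. For these, our running times are polynomial in the size of the coordinates but not in $m$.

A standard grid construction, of the kind used in [3], [4], gives a matching lower bound.

**Theorem 2.** *If $b\ge2\log m$, then every code for these graphs, efficient or not, has length at least $dm\log m-o(m\log m)$.*

*Proof.* See Section IV-A. ∎

Thus the first code is asymptotically optimal for $2\log m\le b\le m^{o(1)}$. In this range, its worst-case length is asymptotic to the RGG entropy found in [1].

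### B. Sign patterns of polynomials

Theorem 1 comes from two algorithmic forms of Warren's theorem. The first is our main result.

**Theorem 3.** *Every system has a code of length at most*
$$n\log\frac Mn+O\big(n\log(b+\log M)\big)$$
*whose encoder, given $x$, and decoder run in time $\operatorname{poly}(M,b)$. The algorithms depend only on $k$. A uniformly random table is good with probability at least $1-2^{-nb}$.*

*Proof.* See Section IV-C. ∎

The second attains Warren's bound up to $O(n+\log b)$ bits, at the price of a slow encoder.

**Theorem 4.** *Every system has a code of length at most $n\log(M/n)+O(n+\log b)$ whose decoder runs in time $\operatorname{poly}(M,b)$ and whose encoder uses exhaustive search. The algorithms depend only on $k$, and a uniformly random table is good with probability at least $1-2^{-nb}$. The decoder also returns a point of $\mathbb Q^n$ at which each $p_j$ with $p_j(x)\neq0$ has the same sign as at $x$.*

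*Proof.* See Section IV-D. ∎

### C. Other geometric objects

**Corollary 1.** *Let $m$ labelled planar objects be given by $b$-bit parameters in $[-1,1]$. With a good table, the following can be encoded and decoded in time $\operatorname{poly}(m,b)$ using $cm\log m+O(m\log(b+\log m))$ bits:*

* *the intersection graph of disks, with $c=3$;*
* *the intersection graph of segments, with $c=4$;*
* *the order type of points, with $c=4$.*

*Proof.* Each object is determined by the signs of polynomials of degree at most two. Apply Theorem 3 with $(n,M)$ equal to $(3m,O(m^2))$, $(4m,O(m^2))$ and $(2m,O(m^3))$, respectively. ∎

A grid of side $3m^4$ already carries $m^{4m+o(m)}$ order types [19]. The last constant is therefore optimal for $4\log m+2\le b\le m^{o(1)}$.

## IV. Proofs

### A. Proof of Theorems 1 and 2: Geometric graphs

We may assume $r\le\sqrt d$. Add the variable $x_0=2^{-d}4^{-b}\lfloor4^br^2\rfloor$. Vertices $i$ and $j$ are adjacent exactly when
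$$\|x_i-x_j+a\|_2^2-2^dx_0\le0$$
for $a=0$ on the cube, or for some $a\in\{-1,0,1\}^d$ on the torus. This system does not depend on $r$. It has $n=dm+1$, $M=O(m^2)$ and precision $2b+O(1)$, and we repeat polynomials if needed to ensure $M\ge n$. Theorems 3 and 4 now give Theorem 1. In the second code, the encoder first searches for an input that realizes the graph.

For Theorem 2, let $r=1/4$, $\delta=2^{1-b}$, $K=\lfloor m/\log m\rfloor$ and $o=(1/2,\dots,1/2)$. For each $i\in[d]$ and $j\in[K]$, fix a vertex at $o+(r+(j-\frac12)\delta)\mathbf e_i$, where $\mathbf e_i$ is a coordinate vector. Put each remaining vertex at any point $o+\delta a$ with $a\in[K]^d$. Its squared distance from the fixed vertex $(i,j)$ is
$$r^2+2r\delta\,(j-\tfrac12-a_i)+O(\delta^2K^2).$$
Since $\delta K^2\to0$, for large $m$ the two are adjacent exactly when $j\le a_i$. The graph thus determines every $a$. This gives $K^{d(m-dK)}=m^{(1-o(1))dm}$ graphs. ∎

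### B. Following and naming a root

A zero of a polynomial map $\mathbb C^n\to\mathbb C^n$ is *regular* if the Jacobian is invertible there. We begin with the usual contraction form of Newton's method.

**Lemma 1.** *There are constants $c>c'>0$ with the following property. Let $f:\mathbb C^n\to\mathbb C^n$ have degree at most $k+2$, and let $L\ge1$. Suppose that $n$, the coefficients of $f$, and the entries of a vector $\hat z$ and a matrix $\hat Y$ have modulus at most $2^L$. Suppose also that*
$$\|f(\hat z)\|\le\varepsilon,\qquad\|\hat Yf'(\hat z)-\mathrm{Id}\|\le\varepsilon,\qquad\varepsilon\le2^{-cL}.$$
*Then $f$ has exactly one zero $z^*$ within $2^{-c'L}$ of $\hat z$. It is regular, and both $\|z^*-\hat z\|$ and $\|f'(z^*)^{-1}-\hat Y\|$ are at most $2^{O(L)}\varepsilon$. Each iteration of $z\mapsto z-\hat Yf(z)$, started at $\hat z$, at least halves the distance to $z^*$.*

*Proof.* For suitable $c'$ and $c$, the entries of $\mathrm{Id}-\hat Yf'(z)$ are at most $1/(2n)$ on the stated ball. The iteration is therefore a contraction by $1/2$, and $\hat Y$ is invertible. The center moves by at most $n2^L\varepsilon$, which is less than half the radius. This gives $z^*$. A Neumann series gives the bound on the inverse. ∎

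A *family* is a polynomial map $F(t,z)$ from $\mathbb C\times\mathbb C^n$ to $\mathbb C^n$, with rational coefficients and degree at most $k+2$. Write $\Delta=\det\partial_zF$. The *state* $y$ of a zero $(t,z)$ with $\Delta\ne0$ lists $t$, the entries of $z$, and the entries of $Y=(\partial_zF)^{-1}$. It may also list the values of some *monitors*, which are prescribed rational polynomials in $(t,z,Y)$ of degree at most $k+2$. Locally, $y$ is a holomorphic function of $t$.

The zero is *$L$-tame* if the length of $y$, its entries, and the coefficients of $F$ and the monitors all have modulus at most $2^L$. Put $\langle a\rangle=\max(1,|a|)$.

**Lemma 2 (Tracking).** *Let $(t_0,z_0)$ be $L$-tame, and let $T\in[2^{-L},64]$ be a power of two. Continue this zero along $t_0+B_s$. Let $\sigma\le T$ be the last time up to which the continuation exists and is $L$-tame.*

*For $P\ge CL^2$, with $C$ a large constant, there is an algorithm, the tracker, which starts from the state known to accuracy $2^{-P}$. It advances through stopping times called checkpoints, and reads $B$ to $2P$ binary places at each. One step takes time polynomial in $P$ and the size of $F$ and the monitors.*

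*There are a stopping time $\theta$ with $\mathbb P(\theta\le\sigma)\le2^{-L}$, and a random variable $Q$ with $\mathbb EQ\le\operatorname{poly}(L,\dim y)$, such that the following hold.*

1. *Up to time $\min(\sigma,\theta)$, the tracker takes at most $Q$ steps and knows the state to accuracy $2^{-P}$ at each checkpoint.*
2. *Up to that time, each entry of the state stays within $\langle y_i\rangle/2$ of its value $y_i$ at the preceding checkpoint.*
3. *Outside an event of probability $2^{-L}$, if $\sigma=T$, then the tracker run backwards from the state at time $T$ returns the initial state, to the same accuracy, in at most $Q$ steps.*

*Proof.* See Appendix A. ∎

We call the time $\theta$ a *slip*. Since the path does not depend on the zero, two parties can share it.

**Lemma 3 (Naming).** *Let $f:\mathbb C^n\to\mathbb C^n$ have rational coefficients and degree at most $k$, and let $z^*$ be a regular zero. Suppose that $n$, the coefficients, $\|z^*\|$ and $\|f'(z^*)^{-1}\|$ are at most $2^\Gamma$ in modulus, where $\Gamma\ge1$. Two parties know $f$ and $\Gamma$ and share a Brownian path. The first also knows $z^*$ to accuracy $2^{-C\Gamma}$, with $C$ a large constant.*

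*Then the first can send $n\lceil\log(k+1)\rceil$ bits from which, with probability at least $0.9$, the second computes $z^*$ to any given accuracy $2^{-P}$. Both take time polynomial in $\Gamma$, $P$ and the size of $f$.*

*Proof.* Multiply $f$ by $2^{-O(\Gamma)}$ so that the moduli of the coefficients of each $f_i$ sum to at most $4^{-k-1}$. Set
$$F_i(t,z)=f_i(z)+t\,(z_i^{k+1}-1).$$
Considering the largest coordinate shows that every zero with $t\ne0$ satisfies
$$\|z\|\le1+1/|t|.\tag{1}$$
For $|t|\ge1$, each zero therefore satisfies
$$z_i=\omega_i\,\big(1-f_i(z)/t\big)^{1/(k+1)},\qquad i\in[n],\tag{2}$$
with the principal branch, for a unique vector $\omega$ of $(k+1)$-th roots of unity. The right side of (2) maps $\{\|z\|\le2\}$ into itself and contracts by $1/2$. Hence $\omega$ determines the zero, which can be computed by iteration.

Take $t_0=2^{-O(\Gamma)}$ small enough that Lemma 1 takes $z^*$ to a nearby zero $z_0$ of $F(t_0,\cdot)$, and takes $z_0$ back to $z^*$. The first party tracks $z_0$ along $t_0+B_s$ until $T=64$ and sends $\omega$. The second solves (2), tracks backwards, and applies Lemma 1.

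The path ends in $\{|t|<1\}$ with probability at most $1/128$. By Doob's inequality, it reaches $|t|=2^{10}$ with probability less than $1/1000$. Until then, (P1) and (P2) applied to $\log|t|$ show that $|t|\ge2^{-O(\Gamma)}$ throughout, except with probability $1/100$.

While $t$ stays in this annulus, (1) gives $\log|\Delta|\le O(n\Gamma)$. Initially, $\log|\Delta|\ge-O(n\Gamma)$. A second use of (P1) and (P2) gives $\log|\Delta|\ge-O(n\Gamma)$ throughout, except with probability $1/100$. By Cramer's rule, the zero then stays $L$-tame for some $L=O(n\Gamma)$, which we take to be at least $10$.

Lemma 2 now applies in both directions. Cutting off the tracker at $100$ times the bound on $\mathbb EQ$ adds $1/100$ to the failure probability. The total is below $0.1$. ∎

### C. Proof of Theorem 3: The polynomial-time code

A *trial* is one run of an encoder and a decoder that share ideal uniform variables and Brownian paths. We construct a polynomial-time trial that succeeds with probability at least $0.8$ for each input. Appendix B turns it into a code.

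#### 1) Normalization

Let $\beta=b+\lceil\log M\rceil+C_0$, where $C_0\ge10$ is a large constant. Replace each $p_j$ by the two polynomials $2^{kb+1}p_j\pm1$. Their values at $x$ are odd integers, whose signs determine the sign of $p_j(x)$. Add the $n$ polynomials $z\mapsto z_i+2$.

Call the resulting list $q_1,\dots,q_N$, where $N\le3M$, and let $\chi_j=\operatorname{sign}q_j(x)$. Since $1\le|q_j(x)|\le2^{O(\beta)}$, there are integers $0\le b_j\le O(\beta)$ such that
$$u_j=\chi_j2^{-b_j}q_j\quad\text{satisfies}\quad1\le u_j(x)<2.$$
For $z\in\mathbb C^n$,
$$\|u(z)-u(x)\|\le\tfrac12\quad\Longrightarrow\quad\|z\|\le2\ \text{ and }\ \chi_j\operatorname{Re}q_j(z)\ge\tfrac12\ \text{ for all }j.\tag{3}$$
It is therefore enough to describe one such $z$.

#### 2) A potential

The encoder maintains a point $z$, a set $I\subset[N]$ of *frozen* indices, and weights $w_j\ge1$. Put $\nu=n-|I|$ and $W=\sum_jw_j$. Let $J=u'(z)$, an $N\times n$ matrix of rank $n$, and let $J_I$ consist of its rows indexed by $I$. On $\mathbb C^N$ define
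$$\|v\|_w^2=\sum_jw_j|v_j|^2,\qquad\|v\|_*=\max\Big(\|v\|,\ \sqrt{\nu/W}\,\|v\|_w\Big).$$
A linear form $\ell$ is *admissible* if $|\ell(v)|\le\|v\|_w$ for all $v$. With semicolons separating rows, define
$$V(I)=\max_{\ell_1,\dots,\ell_\nu\ \text{admissible}}\big|\det(J_I;\ell_1J;\dots;\ell_\nu J)\big|.$$
The potential is $\Psi=\log\max_{j\notin I}V(I\cup\{j\})$ if $\nu\ge1$, and $\Psi=\log V(I)$ if $\nu=0$.

Increasing the weights cannot decrease $V$. If $W\le3N$, then on $\{\|z\|\le3\}$ each $V(I)$ is at most $2^{O(n\beta)}$ and is $2^{O(n\beta)}$-Lipschitz in $z$.

**Lemma 4.** *Suppose that $\nu\ge1$ and $V(I)>0$. For $e\notin I$ and admissible $\ell_2,\dots,\ell_\nu$, put $\Delta=\det(J_I;J_e;\ell_2J;\dots;\ell_\nu J)$.*

1. *We have $2^\Psi\ge\sqrt{\nu/W}\,V(I)$.*
2. *For rational $z$ and $w$, one can find in polynomial time an index $e$ and rational admissible forms with $|\Delta|\ge2^{\Psi-1}$.*
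3. *Suppose $\Delta\neq0$, and let $v$ in the image of $J$ satisfy $v_I=0$, $v_e=1$ and $\ell_2(v)=\dots=\ell_\nu(v)=0$. Then $2^\Psi\ge\|v\|_*|\Delta|$.*

*Proof.* Let $\xi_1,\dots,\xi_\nu$ be a $w$-orthonormal basis of $\mathcal T=J(\ker J_I)$. There is a constant $\delta$ such that, for all forms,
$$\det(J_I;\ell_1J;\dots;\ell_\nu J)=\delta\det\big(\ell_i(\xi_l)\big)_{i,l}.$$
Hadamard's inequality and its equality case give
$$V(I)=|\delta|,\qquad V(I\cup\{j\})=|\delta|\rho_j\quad(j\notin I),\qquad\text{where }\rho_j^2=\sum_l|(\xi_l)_j|^2.$$
Since $\sum_jw_j\rho_j^2=\nu$ and $\rho_j=0$ on $I$, the first claim follows.

For the second, choose $e$ maximizing $\rho_e$. Use inner products with an orthogonal basis of $\mathcal T\cap\{v_e=0\}$, scaled rationally to have norms in $[1-\frac1{2n},1]$.

For the third, Cramer's rule gives $\det(J_I;\ell J;\ell_2J;\dots;\ell_\nu J)=\ell(v)\Delta$ for every form $\ell$. Coordinate forms yield $2^\Psi\ge\|v\|\,|\Delta|$. The admissible form dual to $v$ yields $V(I)\ge\|v\|_w|\Delta|$. Now apply the first claim. ∎

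Part 3 says that whenever some coordinates of $u$ begin to move too fast, a new choice of direction increases the determinant.

#### 3) The encoder

Choose large integer constants $C_1,C_2,C_3$, in this order, and set
$$D=C_1n\beta,\quad S=n+101D+1,\quad\lambda=128\beta^2,\quad L=C_2n\beta,\quad P=C_3L^2.$$
These constants can be chosen independently of $C_0$. Let $T_\nu$ and $\eta_\nu$ be the largest powers of two satisfying
$$T_\nu\le\frac{\nu}{324\lambda S},\qquad\eta_\nu\le\sqrt{T_\nu/\beta}.$$
The shared randomness includes independent shifts $U_{j,a}$, for $j\in[N]$ and $a\in[S]$, each uniform on the unit square of $\mathbb C$.

Start with $z=x$, $I=\emptyset$ and all $w_j=1$. While $\nu>0$, run the following *stage*, giving up after $S$ stages.

1. Let $z^0$ be the current point. Choose $e,\ell_2,\dots,\ell_\nu$ by Lemma 4(2), and form the family
$$u_I(z)=u_I(z^0),\qquad u_e(z)=u_e(z^0)+t,\qquad\ell_i\big(u(z)-u(z^0)\big)=0\quad(2\le i\le\nu).$$
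Its Jacobian determinant is $\Delta$, and $v=\frac d{dt}u(z(t))$ is the vector of Lemma 4(3). The entries of $nv$ are polynomials in $(z,Y)$. Use them as monitors.

2. Suppose $e$ has now been chosen for the $a$-th time. Draw a Brownian path on $[0,T_\nu]$ conditioned on
$$u_e(z^0)+B_{T_\nu}\in\eta_\nu\big(U_{e,a}+\mathbb Z[\mathrm i]\big).\tag{4}$$
That is, draw the endpoint from the discrete Gaussian on this coset, and then draw a Brownian bridge.

3. Track $z^0$ along this path. At each checkpoint before $T_\nu$, compute dyadic numbers $\bar v_j$ with
$$2|v_j|+1/n\le\bar v_j\le2|v_j|+2/n.$$
If $\|\bar v\|_*>18$, *abort* the stage. If time $T_\nu$ is reached, the stage is *completed*: add $e$ to $I$ and record the lattice point $c_e=u_e(z^0)+B_{T_\nu}$.

4. In either case, replace $z$ by the tracker's approximation at the last checkpoint. Multiply each $w_j$ by $1+\lambda\alpha_j$. Here $\alpha_j=\sum\tau\bar v_j^2$, summed over the steps taken in this stage, and $\tau$ is the duration of a step.

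By Lemma 2(2), $|v_j|\le\bar v_j$ throughout each step, as long as the zero is tame and no slip occurs. The vector with all entries $1/n$ has $*$-norm at most $1$, so $\|\bar v\|_*\le2\|v\|_*+2$. Hence
$$\|v\|_*>8\quad\text{at an abort.}\tag{5}$$

#### 4) Removing the conditioning

Each real coordinate of an unconditioned $B_{T_\nu}/\eta_\nu$, reduced modulo $1$, has density
$$1+2\sum_{l\ge1}\exp(-2\pi^2l^2T_\nu/\eta_\nu^2)\cos(2\pi l\,\cdot).$$
The shift in (4) is uniform and independent of the past. Averaged over it, the conditioned path has a density with respect to Wiener measure, namely the reciprocal of the product of two such factors. Since $T_\nu/\eta_\nu^2\ge\beta$, this density is within $\exp(-10\beta)$ of $1$.

For large $C_0$ we have $S\exp(-10\beta)\le1/100$. At this cost in probability, we may assume that each stage uses a fresh unconditioned Brownian motion, with the shift defined by (4).

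#### 5) Controlling the motion

Every step taken has $\|\bar v\|_*\le18$. In each stage, therefore,
$$\lambda\alpha_j\le324\lambda T_\nu\le1,\qquad\lambda\sum_jw_j\alpha_j\le324\lambda T_\nu\frac W\nu\le\frac WS.$$
Thus $W\le N(1+1/S)^S\le3N$ throughout. Since $1+a\ge2^a$ on $[0,1]$,
$$\sum_{\text{stages}}\alpha_j\le\frac{\log(3N)}\lambda\le\frac1{128\beta}\qquad\text{for every }j.\tag{6}$$
This bound also covers an unfinished last stage.

Let $Z_j$ be the accumulated change of $u_j$ within stages, and let $X$ be the accumulated change of $\log|\Delta|$ within stages. Changes between stages are omitted from both. By (P1), these are continuous local martingales. Let $A$ be the number of aborted stages so far.

Stop the analysis at the first of the following events: a slip occurs, some $|Z_j|$ reaches $1/4$, $X$ reaches $-100D$, or the encoder stops. We claim that until then the tracked zero is $L$-tame and
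$$\|u(z)-u(x)\|\le\tfrac38,\qquad\log|\Delta|\ge X+A-n-1-n\beta.\tag{7}$$

We argue by induction over the stages. Whenever (7) holds, we have $\|z\|\le2$, $|t|\le1$ and $|\Delta|\ge2^{-101D}$. By Cramer's rule the zero is $(L-1)$-tame if $C_2$ is large, so the continuation proceeds.

The approximation at the end of a stage changes $u$ by at most $2^{O(\beta)-P}$. The sum of these changes is below $1/8$, which gives the first part of (7). The same approximation changes each $V$ by at most $2^{O(n\beta)-P}$, and so lowers $\Psi$ by at most $1$.

For the second part, the rows of the $n$ added linear polynomials show that initially $\Psi\ge-n$. Each stage begins with $\log|\Delta|\ge\Psi-1$. Let $\delta X$ be the increment of $X$ over the stage.

* At an abort, (5) and Lemma 4(3) give $\Psi\ge\log|\Delta|+3$. After the approximation, $\Psi$ has changed over the stage by at least $\delta X+1$.
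* At a completion, $V(I\cup\{e\})\ge|\Delta|$. The new potential is at least $\log|\Delta|-\frac12\log W$, by Lemma 4(1) or, if no freedom remains, by definition. After the approximation, $\Psi$ has changed by at least $\delta X-2-\frac12\log(3N)\ge\delta X-\beta$.

Updating the weights cannot lower $\Psi$, and at most $n$ stages are completed. So $\Psi\ge X+A-n-n\beta$ between stages, and (7) follows.

Both $\log|\Delta|$ and $\Psi$ are at most $O(n\beta)$, with a constant independent of $C_1$. For large $C_1$, the preceding inequalities therefore give
$$X+A\le D.\tag{8}$$
We can now bound each way of failing.

* By (8) and (P2), $X$ reaches $-100D$ with probability at most $1/100$. Otherwise $A\le101D$, so fewer than $S$ stages occur.
* By (6), the real and imaginary parts of each $Z_j$ have quadratic variation at most $1/(128\beta)$. By (P3), some $|Z_j|$ reaches $1/4$ with probability at most $4N\exp(-2\beta)\le1/100$.
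* A slip has probability at most $S2^{-L}\le1/100$.
* The expected number of tracker steps is polynomial by Lemma 2. A polynomial cutoff therefore fails with probability at most $1/100$.

All stored numbers have polynomial length. Including the cost of removing the conditioning, the encoder reaches $|I|=n$ in polynomial time with probability at least $0.95$.

#### 6) The codeword

On this event, the final point satisfies $|\det J_I|\ge2^{-101D-1}$ and $|u_j(z)-c_j|\le S2^{O(\beta)-P}$ for $j\in I$. Write
$$c_j=\eta_{(j)}(U_{j,a_j}+\kappa_j),\qquad\kappa_j\in\mathbb Z[\mathrm i],$$
where $\eta_{(j)}$ is the spacing used when $j$ was frozen. Define $\tilde c_j$ by truncating the shift to $P$ binary places.

By Lemma 1, the system $u_I=\tilde c$ has a regular zero $z^*$ within $2^{O(L)-P}$ of $z$. This zero satisfies the hypothesis of (3), and that of Lemma 3 with $\Gamma=O(n\beta)$.

The encoder first sends the rank of $I$ among the $n$-subsets of $[N]$. This takes $n\log(M/n)+O(n)$ bits. For each $j\in I$, in increasing order, it then sends $\chi_j$, $b_j$, $a_j$, $\log\eta_{(j)}$ and $\kappa_j$, using self-delimiting codes of logarithmic length. The order in which the indices were frozen is not needed.

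Since $\sum_ja_j\le S$, concavity gives $\sum_j\log a_j=O(n\log\beta)$. Moreover, $|\kappa_j|=O(1/\eta_{(j)})$, and each value of $\nu$ has exactly one completed stage. Hence
$$\sum_{j\in I}\log\frac1{\eta_{(j)}}\le\frac12\sum_{\nu=1}^n\log\frac n\nu+O(n\log\beta)=O(n\log\beta).$$
These fields therefore take $O(n\log\beta)$ bits in total.

Finally, the encoder sends the $O(n)$-bit name of $z^*$ from Lemma 3, using an independent Brownian path. The decoder rebuilds the system $u_I=\tilde c$, computes $z^*$, and reads all the signs from (3). The trial succeeds with probability at least $0.85$ and has the stated length. ∎

### D. Proof of Theorem 4: Warren's bound with an efficient decoder

We combine Lemma 3 with a randomly perturbed form of the critical point method [20]. Keep $q_j$, $\chi_j$, $N$ and $\beta$ as above. Let $a\in[-\frac12,\frac12]^n$ and $c\in[-\frac12,\frac12]^N$ be shared, independent and uniform. Define
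$$h(c)=\min\big\{\tfrac12\|z-a\|_2^2:\ z\in\mathbb R^n,\ \chi_j(q_j(z)-c_j)\ge0\text{ for all }j\big\}.$$
The input $x$ is feasible, so $0\le h\le2n$. Take a minimizer $z$, which satisfies $\|z\|_2\le2\sqrt n$, and let $I$ be its set of tight constraints.

By Sard's theorem, almost surely the gradients of these constraints are independent. Thus $|I|\le n$, and there are Lagrange multipliers $\mu$ with
$$\Phi_I(z,\mu):=\Big(z-\sum_{j\in I}\mu_j\nabla q_j(z),\ q_I(z)\Big)=(a,c_I).\tag{9}$$
We show that this solution is likely to be well conditioned and separated from the other constraints.

*Multipliers.* The function $h$ is monotone in each $c_j$. Hence $\partial_jh$ exists almost surely, and $\mathbb E|\partial_jh|\le2n$. For $j\in I$, the implicit function theorem lets us change $q_j(z)$ by a small $\varepsilon$ of either sign while keeping the other tight constraints fixed. This gives
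$$h(c+\varepsilon\mathbf e_j)\le h(c)+\mu_j\varepsilon+o(\varepsilon),$$
so $\mu_j=\partial_jh$. By Markov's inequality, $\|(z,\mu)\|\le R:=200nN$ with probability at least $0.99$.

*Jacobian.* For each fixed $I$, the image under $\Phi_I$ of the real set $\{\|(z,\mu)\|\le R,\ |\det\Phi_I'|\le\delta\}$ has measure at most $\delta(2R)^{2n}$. This bounds the probability that $(a,c_I)$ lies in that image.

*Margins.* Fix $I$ and $(a,c_I)$. By Bézout's theorem, (9) has at most $k^{2n}$ regular solutions. They do not depend on $c_j$ for $j\notin I$. The probability that a real one has $|q_j(z)-c_j|\le\delta$ for some $j\notin I$ is thus at most $2\delta Nk^{2n}$.

There are at most $(N+1)^n$ sets $I$. For a suitable $\delta=2^{-O(n\beta)}$, the last two bad events have total probability at most $0.01$.

Truncate $a$ and $c$ to $O(n\beta)$ binary places, with a large constant. By Lemma 1, the truncated system (9) has a real zero $(z^*,\mu^*)$ that satisfies the hypothesis of Lemma 3 with $\Gamma=O(n\beta)$, and for which
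$$\chi_j(q_j(z^*)-c_j)\ge\delta/2\qquad(j\notin I).$$
The encoder finds a set $I$ and a zero with these properties by exhaustive search, which reads no further random digits. It sends $I$, the signs $\chi_I$ and the name of the zero. This takes $n\log(M/n)+O(n)$ bits.

The decoder computes $z^*$ and reads the remaining signs from $q_j(z^*)-c_j$. A close rational approximation $\tilde x$ of $z^*$ has $\chi_jq_j(\tilde x)>-1$ for all $j$. If $p_i(x)>0$, this inequality for $2^{kb+1}p_i-1$ gives $p_i(\tilde x)>0$. The negative case is symmetric.

The trial succeeds with probability at least $0.88$, and Appendix B completes the proof. ∎

## V. Conclusion

The counting bound behind the entropy of an RGG can be approached in polynomial time for every placement of the points, given their coordinates and a shared random table. For subpolynomial precision, the code attains the leading term $dm\log m$. For polynomial precision, it stays within a constant factor of that term.

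The running time is a large polynomial, and the code does not support fast adjacency queries. We leave three questions open. Can the table be removed? Can a polynomial-time encoder attain the length in Theorem 4? Can such an encoder work in the worst case from the adjacency matrix alone?

## Appendix A. Proof of Lemma 2: Following a Root along a Brownian Path

Let $K$ be a large constant multiple of $L$, rounded up. At an $L$-tame zero, define
$$\gamma=\max\Bigg\{1,\ \max_i\max_{1\le j\le K}\bigg(\frac{|y_i^{(j)}(t)|}{j!\,\langle y_i(t)\rangle}\bigg)^{1/j}\Bigg\}.$$
We first show that $1/\gamma$ is, up to a constant, a safe distance to travel. We then bound the integral of $\gamma^2$ along the path.

**Lemma 5.** *At an $L$-tame zero, the following hold.*

1. *We have $\gamma\le2^{O(L)}$.*
2. *The state extends holomorphically to $|t'-t|\le1/(4\gamma)$. There $|y_i(t')-y_i(t)|\le\langle y_i(t)\rangle/2$, and $y$ is within $2^{O(L)-K}$ of its Taylor polynomial of degree $K$. The implied constant does not depend on $K$.*
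3. *If $|t'-t|\le1/(8\gamma)$ and the continued zero at $t'$ is $L$-tame, then $\gamma(t')\ge\gamma(t)/12$.*

*Proof.* For the first claim, apply Lemma 1 to $F(t',\cdot)$ with $\hat z=z$ and $\hat Y=Y$. The iterates are holomorphic in $t'$ and converge uniformly on a disc of radius $2^{-O(L)}$. On a sufficiently small such disc, the state changes by at most $1$. Cauchy's estimate gives the claim.

For the second, let $\hat y$ be the Taylor polynomial, with components $\hat z$ and $\hat Y$. Summing a geometric series shows that $|\hat y_i-y_i(t)|$ is at most $\langle y_i(t)\rangle$ on the disc of radius $1/(2\gamma)$. It is at most $\langle y_i(t)\rangle/3$ on the disc of half that radius.

Consider the residuals $F(t',\hat z)$ and $\hat Y\partial_zF(t',\hat z)-\mathrm{Id}$, together with the differences between each monitor evaluated at $(t',\hat z,\hat Y)$ and the corresponding entry of $\hat y$. All are at most $2^{O(L)}$ on the larger disc and vanish to order $K+1$ at $t$. By Schwarz's lemma, they are at most $2^{O(L)-K}$ on the smaller disc. Lemma 1, with $L+1$ in place of $L$, now gives an exact holomorphic state within $2^{O(L)-K}$ of $\hat y$. This error is below $1/6$ when $K/L$ is large.

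For the third, we may assume $\gamma'=\gamma(t')<\gamma$. The disc of radius $1/(8\gamma')$ about $t$ lies inside the disc of radius $1/(4\gamma')$ about $t'$. Applying the second claim at both points gives
$$|y_i-y_i(t)|\le\langle y_i(t')\rangle\le\tfrac32\langle y_i(t)\rangle$$
on the former disc. Cauchy's estimate yields $\gamma\le12\gamma'$. ∎

**Lemma 6.** *In the setting of Lemma 2, $\mathbb E\int_0^\sigma\gamma^2\,ds=O(L^5\dim y)$.*

*Proof.* Let $\mathcal F$ consist of the functions $y_i^{(j)}$ with $0\le j<K$, and put
$$\gamma_0=\max\Big(1,\ \max_{g\in\mathcal F}\frac{|g'|}{\langle g\rangle}\Big).$$
Induction gives $\langle y_i^{(j)}\rangle\le\gamma_0^j\langle y_i\rangle$ for $j\le K$. Hence $\gamma\le\gamma_0$, and
$$\gamma^2\le1+2\sum_{g\in\mathcal F}\frac{|g'|^2}{1+|g|^2}.\tag{10}$$

Let $\psi(g)=\ln(1+|g|^2)$ and $\phi=\psi+\psi^2$. Direct differentiation gives
$$\partial\bar\partial\phi=\frac{1+2\psi+2|g|^2}{(1+|g|^2)^2}\ge\frac1{1+|g|^2}.$$
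By Lemma 5(1), every $g\in\mathcal F$ and its derivative are at most $2^{O(L^2)}$ up to time $\sigma$. Thus $0\le\phi(g)\le O(L^4)$. Itô's formula now gives
$$2\,\mathbb E\int_0^\sigma\frac{|g'|^2}{1+|g|^2}\,ds\le\mathbb E\,\phi(g_\sigma)-\phi(g_0)=O(L^4).$$
Summing over the $K\dim y$ functions in (10) proves the lemma. ∎

### A. The tracker

Differentiating $F=0$, $Y\partial_zF=\mathrm{Id}$ and the monitors shows that $y'$ is a polynomial in $y$, of bounded degree and with coefficients at most $2^{O(L)}$. The power series recursion for this equation computes the first $K$ Taylor coefficients in polynomial time. These coefficients are $2^{O(KL)}$-Lipschitz functions of $y$ near a tame state. Accuracy $2^{-P}$ with $P\ge CL^2$ therefore suffices to compute them to within $2^{-4K}$, and to compute a number $\tilde\gamma\in[\gamma,2\gamma]$.

Let $\Lambda$ be a large constant multiple of $L$. The tracker advances time by the largest power of two $\tau\le1/(\Lambda\tilde\gamma^2)$, shortened if necessary at the end of the interval. It evaluates the Taylor polynomial at the new value of $t$, refines $z$ by Lemma 1, and recomputes $Y$ and the monitors.

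Let $\theta$ be the first time at which the path reaches distance $1/(8\gamma)$ from the preceding checkpoint, with $\gamma$ evaluated at that checkpoint. Set $\theta=\infty$ if this does not happen by time $\sigma$. Up to $\min(\sigma,\theta)$, Lemma 5(2) and the uniqueness in Lemma 1 show that the refinement returns the continued zero. Each step restores accuracy $2^{-P}$, so errors do not accumulate. Lemma 5(2) also proves part 2 of Lemma 2.

### B. The number of steps

By Lemma 5(1), all checkpoints lie on a dyadic grid of spacing at least $2^{-O(L)}/\Lambda$. Consider the event that
$$\operatorname{diam}B[s,s']<\tfrac18\sqrt{\Lambda(s'-s)}\qquad\text{for all grid times }s<s'\text{ in }[0,T].\tag{11}$$
By (P3) and a union bound, (11) fails with probability at most $2^{O(L)}\Lambda^2\exp(-\Omega(\Lambda))\le2^{-L}$. When it holds, no slip occurs in either direction of time.

By Lemma 5(3), each unshortened step completed before $\min(\sigma,\theta)$ contributes at least $\tau\gamma^2/144=\Omega(1/\Lambda)$ to $\int\gamma^2ds$. The number of steps is therefore at most
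$$Q=2+O(\Lambda)\int_0^\sigma\gamma^2\,ds,$$
whose expectation is polynomial by Lemma 6. This proves part 1.

Finally, $\gamma$ depends only on the zero and not on the direction of travel. If (11) holds and $\sigma=T$, the same argument applies to the backward tracker with the same integral. This proves part 3. ∎

## Appendix B. From Ideal Randomness to a Fixed Table

A trial reads polynomially many digits of uniform variables and of Brownian values. The latter are taken at adaptively chosen times on a grid with $2^{\operatorname{poly}(M,b)}$ points.

By Lévy's midpoint construction, each such value is a linear combination of polynomially many members of a family of independent Gaussians. For a bridge, one also adds a multiple of the endpoint. Generate each Gaussian, each uniform variable and each discrete Gaussian endpoint from its own block in an exponentially long string of fair bits. The requested digits can then be computed in polynomial time.

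An error occurs only if a Gaussian is extremely large, or a value is extremely close to a rounding or sampling threshold. Brownian values at positive grid times have densities at most $2^{\operatorname{poly}(M,b)}$. The same holds for the conditioned paths after averaging over their shifts, by Section IV-C4. A union bound over the grid shows that polynomially many guard digits make the total error probability less than $0.1$.

With its time cutoffs, a trial now reads at most $\Theta=\operatorname{poly}(M,b)$ bits of the long string. This includes the trial of Theorem 4, whose exhaustive search reads no additional bits. An adaptive procedure that reads at most $\Theta$ bits has the same output distribution on any $\Theta$-wise independent string of fair bits. Such a string is obtained by taking one bit of each value of a random polynomial of degree less than $\Theta$, over a binary field large enough to index the string. A seed of polynomial length therefore gives a trial that succeeds with probability at least $1/2$ for each input.

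As in Newman's argument [21], let the table consist of $3nb$ independent seeds. There are at most $2^{2nb}$ inputs. The probability that some input fails with every seed is thus at most
$$2^{2nb}\cdot2^{-3nb}=2^{-nb}.$$
The encoder tries the seeds in order, checking the length of each codeword and running the decoder on it. It sends the first successful codeword together with the index of its seed. The index takes $\lceil\log(3nb)\rceil$ bits, which fits within the error terms of Theorems 3 and 4. ∎
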